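# Fading Exploration and the Square-Root Language of Algorithmic Advice

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Q-learning sender advises a Bayesian receiver who shares its preferences. We ask which language remains when the sender's exploration is slowly switched off. With $K$ equally likely states and a fixed exploration rate $\varepsilon$, every strict equilibrium uses about $(18K(1-\varepsilon)/\varepsilon)^{1/3}$ messages. We prove that, started from such an equilibrium, the algorithm behaves like an abelian sandpile as exploration fades: new messages enter next to the prior mean and push the old ones outward. This determines the final language exactly. Above a sharp threshold $\ln K/\sqrt{8K}$ for the initial exploration rate, the outcome depends neither on that rate nor on the initial equilibrium. Up to an explicit rounding, the sender reports the sign and the integer square root of the state's distance, in grid steps, from the prior mean. Among all connected equilibria of the noiseless game that reveal the middle state, this one is the worst for both players.

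**Keywords:** Algorithmic advice, cheap talk, Q-learning, equilibrium selection, sandpiles.
**JEL codes:** C72, C73, D83.

## 1 Introduction

Imagine an algorithm that has learned to advise a decision maker whose interests it shares. While learning, it sent a random message in a fraction of periods, and the decision maker discounted its advice accordingly. Its designer now phases the experimentation out. Which language does the algorithm end up speaking?

The question comes from an experiment of Calvano, Possnig and Tolvanen (2024), henceforth CPT. In their model, exploration pulls the receiver's actions toward the prior mean, and the sender responds by pooling extreme states. They let the algorithm converge and then let exploration decay. In their baseline with 15 states the pools stay in place, and they conclude that the initial exploration rate determines the lasting distortion. Yet they also report that, from a babbling start and with high initial exploration, more than 90% of runs end at one and the same policy (their Figure 14). Whether training leaves a permanent mark matters to a designer, since phasing out exploration is standard practice.

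Equilibrium analysis alone cannot settle the matter, because the noiseless game has a great many equilibria. One has to follow the learning path. That path is random, the states update one at a time, and they do so using outdated payoff estimates.

We find the end point exactly. The first step describes the starting point. At a fixed exploration rate, all strict equilibria have asymptotically the same shape, and they use on the order of $K^{1/3}$ of the $K$ available messages (Theorem 1).

The main step concerns the decay. With probability tending to one as the decay slows, the final language is given by a simple rule: whenever a pool has at least three more states than its inner neighbor, it gives up its innermost state (Theorem 2). This is the toppling rule of a sandpile, and its outcome does not depend on the order of topplings. The theorem covers CPT's stochastic algorithm itself, at any constant learning rate, without a differential-equation approximation.

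The sandpile forgets its past once it starts steep enough. We show that this happens at an initial exploration rate of $(1+o(1))\ln K/\sqrt{8K}$ (Theorem 3). Above that rate, every strict equilibrium leads to the same language, with pools of approximately $3,5,7,\dots$ states on each side of the mean. Below it, the outcome depends on the starting point. Persistence and a common end point are thus two regimes of one process, and on a fine grid any fixed exploration rate lies in the second. The selected language is the least informative and least efficient connected equilibrium that reveals the middle state (Corollary 1).

The closest work is Calvano, Possnig and Tolvanen (2026). For a softmax learner with decreasing step sizes and small exploration, they describe the set of possible limits: pools are connected, the middle state is revealed, and adjacent pools have similar sizes. They deduce a welfare bound. We identify which single limit is reached, for the $\varepsilon$-greedy learner of CPT, and Section 3.4 compares the conclusions. Condorelli and Furlan (2023) simulate the game of Crawford and Sobel (1982) with learners on both sides.

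Several of our ideas have antecedents elsewhere. Equilibrium selection through slowly varying exploration appears in Wolpert et al. (2012) and Leonardos and Piliouras (2022), for logit responses. Gordon et al. study monotone adjustment in cheap talk. The static game is a discrete version of Blume, Board and Kawamura (2007). With aligned preferences it is also a problem of quantization for a noisy channel, and Theorem 1 is a high-resolution calculation in the tradition of Yu, Wang and Yang (2010) and Murthy, Duni and Rao (2011), who study optimal quantizers. Order independence in sandpiles is due to Dhar (1990) and Björner, Lovász and Shor (1991); see Anderson et al. (1989) for the line. Our Lemma 2 adapts this theory, in the least-action form of Fey, Levine and Peres (2010). Our main contribution is to show that the learning algorithm obeys it, and to find the resulting language and threshold.

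## 2 The Model

We use CPT's model without bias. There are $K=2L+1$ equally spaced, equally likely states $x\in[0,1]$ and $K$ messages. We measure states and actions in grid steps from the mean, so the state is $z=(K-1)(x-\tfrac12)\in\{-L,\dots,L\}$. Both players get $-(a-z)^2$ from action $a$. This change of units does not affect the algorithm.

A *policy* $g$ assigns a message to each state. The states assigned to a message form its *pool*. The sender follows $g$ with probability $1-\varepsilon$ and otherwise draws a message uniformly, where $0<\varepsilon<1$. Put $\lambda=\varepsilon/(1-\varepsilon)$. The receiver's best reply to message $m$ is

$$a(m)=\frac{\sum_{z:\,g(z)=m}z}{|g^{-1}(m)|+\lambda}.\tag{1}$$

Write $u^g_\lambda(z,m)=-(a(m)-z)^2$. A message is *silent* if it induces action $0$, as every unused message does.

A policy is an *equilibrium* if $g(z)$ maximizes $u^g_\lambda(z,\cdot)$ for every $z$. It is *strict* if the maximizer is also unique for every $z\neq0$. We exempt state $0$ because it is indifferent among silent messages. Informativeness $I$ is the mutual information between the state and the message sent, divided by $\ln K$.

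### 2.1 Learning with Fading Exploration

The sender keeps a table $Q_t$ and a policy $g_t$ with $g_t(z)\in\arg\max_mQ_t(z,m)$. In period $t$, an independent state $z_t$ is drawn, and a message $m_t$ is sent using $g_t$ and the exploration rate

$$\varepsilon_t=\varepsilon_0e^{-\beta t}.$$

The receiver plays (1). Only the realized entry of the table is updated:

$$Q_{t+1}(z_t,m_t)=(1-\alpha)Q_t(z_t,m_t)+\alpha\,u^{g_t}_{\lambda_t}(z_t,m_t),\qquad 0<\alpha\le1 .$$

A state keeps its message as long as that message is a maximizer. Otherwise it *switches* to a maximizer, choosing an unused one if there is one. Remark 1 treats uniformly random choices among maximizers.

CPT begin the decay once the algorithm has converged at rate $\varepsilon_0$. We model this by taking $g_0$ to be a strict equilibrium at $\varepsilon_0$ and $Q_0=u^{g_0}_{\lambda_0}$. We do not study convergence in that first phase.

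### 2.2 Languages

A *partition* $\pi=(n_1,\dots,n_N)$ divides $\{1,\dots,L\}$ into consecutive pools of sizes $n_i$, numbered outward. Let $c_i$ be the lowest state of pool $i$ and $d_i$ its midpoint. Pool $0$ is $\{0\}$, with $n_0=1$ and $d_0=0$. Define

$$a_i=\frac{n_id_i}{n_i+\lambda},\qquad s_i=d_i-a_i=\frac{\lambda d_i}{n_i+\lambda},\qquad h_i=n_i-n_{i-1}.$$

A *language* is a policy whose pools are $\{0\}$, those of a partition $\pi^+$, and the mirror images of those of a partition $\pi^-$.

Since $d_{i-1}+d_i=2c_i-1+h_i/2$, the incentive constraints at the boundary below pool $i$ can each be written in two ways:

$$a_{i-1}+a_i>2(c_i-1)\iff h_i>2(s_{i-1}+s_i)-2,\tag{Out}$$

$$a_{i-1}+a_i<2c_i\iff h_i<2(s_{i-1}+s_i)+2.\tag{In}$$

The first keeps state $c_i-1$ from moving outward. The second keeps state $c_i$ from moving inward. Call a partition *strict* if both hold for $i=1,\dots,N$.

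**Lemma 1.** *The strict equilibria are exactly the languages whose two partitions are strict.*

Proofs are collected in the Appendix. We will often use the fact that $a_i$ decreases in $\lambda$ for $i\ge1$, so lowering $\lambda$ preserves (Out).

## 3 Results

### 3.1 Fixed Exploration: A Cube-Root Law

**Theorem 1.** *Fix $\varepsilon$ and let $K\to\infty$. The implied constants depend only on $\varepsilon$.*

*(a) Every strict equilibrium uses $(18K/\lambda)^{1/3}+O(\ln K)$ messages. Its pools satisfy $n_i=(6\lambda d_i^2)^{1/3}\big(1+O(d_i^{-1/3})\big)$, and*

$$I=\frac{1-\varepsilon}{3}+O\Big(\frac1{\ln K}\Big).$$

*(b) Every equilibrium induces $O(K^{1/3})$ actions. If its pools are connected, it uses $O(K^{1/3})$ messages.*

Strict equilibria always exist (Theorem 3). By part (b), CPT's numerical benchmark, the highest informativeness of an equilibrium with connected pools, therefore also tends to $(1-\varepsilon)/3$. On a fine grid, even rare exploration costs at least two thirds of the state's entropy.

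To see where the exponent comes from, note that a pool of size $n$ at distance $d$ is discounted by about $\lambda d/n$. The next pool must then be larger by about $4\lambda d/n$, and it lies $n$ steps further out. Hence $n^2\,\mathrm dn\approx4\lambda d\,\mathrm dd$.

### 3.2 Fading Exploration: A Sandpile

**Definition 1.** *Pool $i$ can* topple *if $h_i\ge3$. It then passes its lowest state to pool $i-1$, except that for $i=1$ this state forms a new pool of its own. A partition is* settled *if no pool can topple.*

For $i\geq2$, a toppling lowers $h_i$ by two and raises each neighboring difference by one, as in the one-dimensional sandpile.

**Definition 2.** *Let $R=\lfloor\sqrt L\rfloor$ and $r=L-R^2$. The* square-root partition *$\sigma$ has $R$ pools, of sizes*

$$n_i=2i-1+\Big\lfloor\frac{r+R-i}{R}\Big\rfloor .$$

*The* square-root language *uses $\sigma$ on both sides.*

In words, start from the sizes $1,3,\dots,2R-1$ and deal out the remaining $r$ states one at a time, beginning at the center. If $L+1$ is a perfect square, the sizes are $3,5,7,\dots$ and the sender reports exactly

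$$\operatorname{sign}(z)\,\big\lfloor\sqrt{|z|}\big\rfloor .$$

Let $T_j(\pi)$ be the number of states in the $j$ outermost pools of $\pi$, with $T_0=0$ and $T_j=L$ for $j\ge N$. Write $\rho\preceq\pi$ if $T_j(\rho)\le T_j(\pi)$ for all $j$.

**Lemma 2.** *Every maximal sequence of topplings from $\pi$ is finite and ends at the same partition $S(\pi)$, the greatest settled partition $\rho$ with $\rho\preceq\pi$. The greatest of all settled partitions is $\sigma$. Hence $S(\pi)=\sigma$ if and only if $\sigma\preceq\pi$.*

**Theorem 2.** *Fix $K$, $\alpha$, $\varepsilon_0$ and a strict equilibrium $g_0$ with partitions $\pi^+$ and $\pi^-$. With probability tending to one as $\beta\to0$, every switch is a toppling, and $g_t$ is eventually constant at a language with partitions $S(\pi^+)$ and $S(\pi^-)$.*

As exploration fades, the receiver's actions move outward until some state prefers its inner neighbor's message. Its switch pushes two actions further out and may set off an avalanche. In a large avalanche, outdated Q-values could send states in the wrong direction. The key observation is that avalanches stay small. Shifting a pool by one state shifts its action by $n/(n+\lambda)$, which is less than one, so no boundary moves twice.

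To state this precisely, say that a *move is available* at pool $i$ if $a_{i-1}+a_i\ge2c_i$. The move transfers state $c_i$ as in Definition 1.

**Lemma 3.** *Fix $\lambda>0$ and a partition satisfying (Out).*

*(a) If a move is available at pool $i$, then it is a toppling and $a_i\ge c_i+1$. The move strictly raises the actions of the two messages involved, leaves the others unchanged, and preserves (Out).*

*(b) Suppose also that $a_{i-1}+a_i\le2c_i$ for all $i$. Along any sequence of available moves, only the original states $c_1,\dots,c_N$ move, each at most once. Keep the original numbering of messages, giving index $0$ to the new message that state $1$ takes if it moves. The current actions $a_i'$ and the original actions $a_i$ always satisfy*

$$a_i\le a_i'<a_i+1\quad(i\ge0),\qquad a'_{i-1}<a_i\quad(i\ge1).$$

*If $c_i$ has moved, then $a'_{i-1}<c_i<a_i$.*

For example, take CPT's grid, $K=15$. When $\varepsilon>7/8$, reporting only the sign of the state is a strict equilibrium. As $\varepsilon$ falls, each side passes through

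$$(7)\ \xrightarrow{\ \varepsilon=7/8\ }\ (1,6)\ \xrightarrow{\ \varepsilon=3/5\ }\ (2,5)\ \xrightarrow{\ \varepsilon\approx0.24\ }\ (3,4)=\sigma .$$

### 3.3 When the Initial Conditions Are Forgotten

If $\lambda_0L\le2/5$, every strict partition is already settled. Indeed, $h_i\ge3$ would give $n_i\ge4$ and $s_{i-1}+s_i<\tfrac54\lambda_0L\le\tfrac12$, contradicting (In). The language then stays frozen, in line with CPT's Lemma 1. The next result locates the point at which no trace of the starting language remains.

**Theorem 3.** *For every $K$ and $\varepsilon_0$, some strict partition $\pi$ has $S(\pi)=\sigma$. Let $0<\eta<1$ and*

$$\varepsilon^*_K=\frac{\ln K}{\sqrt{8K}}.$$

*For all odd $K$ above a bound that depends only on $\eta$:*

*(a) If $\varepsilon_0\ge(1+\eta)\varepsilon_K^*$, every partition that is strict at $\varepsilon_0$ has $S(\pi)=\sigma$.*

*(b) If $\varepsilon_0\le(1-\eta)\varepsilon_K^*$, some partition that is strict at $\varepsilon_0$ has $S(\pi)\ne\sigma$.*

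Combined with Theorem 2, part (a) says that slow decay leads to the square-root language from every strict equilibrium and at every learning rate. The threshold arises because topplings create messages but never destroy them. It is the exploration rate at which the richest strict equilibrium has as many messages as the square-root language.

**Remark 1.** Suppose a switching state chooses uniformly among all maximizers, used or not. In case (a), the probability of ending at the square-root language is then at least $1-O(K^{-1/2})$ for all sufficiently small $\beta$. See the end of Appendix A.5.

### 3.4 Welfare

Define the loss as the expected squared error in the original units, in which $x\in[0,1]$.

**Corollary 1.** *Consider the pure equilibria of the noiseless game that have connected pools and reveal the middle state. Among them, the square-root language has the largest loss and the lowest informativeness. It uses $\sqrt{2K}+O(1)$ messages, and*

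$$\text{loss}=\frac{1+o(1)}{12K},\qquad I=\frac12+O\Big(\frac1{\ln K}\Big).$$

Slow decay therefore does repair part of the damage. Freezing the language of Theorem 1 and removing the noise would leave a loss of order $K^{-2/3}$, with $I\to1/3$. But the repair stops as soon as the incentive constraints allow it to.

The limits described by Calvano, Possnig and Tolvanen (2026) for their softmax learner have adjacent pool sizes differing by at most one. In such a language, a pool of size $n$ is preceded by pools of every size from $2$ to $n-1$. The pool of state $z>0$ thus has size at most $\sqrt{2z}+1$, and the loss is at most $(1+o(1))/(24K)$. The square-root language loses twice that bound. Its steps of two leave boundary states indifferent in the noiseless game, but any small positive exploration rate breaks those ties in favor of the outer pool.

## 4 Conclusions

On a fine grid, an exploring advisor conveys less than a third of the information in the state. Slowly removing exploration raises this share to one half, and leaves a language that can be written down in advance. Above the threshold, neither a different learning rate nor a still slower decay improves on it.

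We have assumed a uniform prior, aligned preferences and a strict initial equilibrium. With a biased sender, the bias opposes the receiver's discounting on one side of the mean and reinforces it on the other. What fading exploration selects in that case remains open.

## References

Anderson, R., L. Lovász, P. Shor, J. Spencer, É. Tardos, and S. Winograd, "Disks, balls, and walls: Analysis of a combinatorial game," *American Mathematical Monthly*, 1989, *96* (6), 481–493.

Björner, A., L. Lovász, and P. Shor, "Chip-firing games on graphs," *European Journal of Combinatorics*, 1991, *12* (4), 283–291.

Blume, A., O. Board, and K. Kawamura, "Noisy talk," *Theoretical Economics*, 2007, *2* (4), 395–440.

Calvano, E., C. Possnig, and J. Tolvanen, "Strategic communication and algorithmic advice," working paper, March 2024.

Calvano, E., C. Possnig, and J. Tolvanen, "The algorithmic advantage: How reinforcement learning generates rich communication," arXiv:2602.12035, 2026.

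Condorelli, D. and M. Furlan, "Cheap talking algorithms," arXiv:2310.07867, 2023.

Crawford, V. and J. Sobel, "Strategic information transmission," *Econometrica*, 1982, *50* (6), 1431–1451.

Dhar, D., "Self-organized critical state of sandpile automaton models," *Physical Review Letters*, 1990, *64* (14), 1613–1616.

Dickson, L. E., *History of the Theory of Numbers*, Vol. II, Carnegie Institution, 1920.

Fey, A., L. Levine, and Y. Peres, "Growth rates and explosions in sandpiles," *Journal of Statistical Physics*, 2010, *138*, 143–159.

Gordon, S., N. Kartik, M. Lo, W. Olszewski, and J. Sobel, "Effective communication in cheap-talk games," working paper.

Leonardos, S. and G. Piliouras, "Exploration-exploitation in multi-agent learning: Catastrophe theory meets game theory," *Artificial Intelligence*, 2022, *304*, 103653.

Murthy, C., E. Duni, and B. Rao, "High-rate vector quantization for noisy channels with applications to wideband speech spectrum compression," *IEEE Transactions on Signal Processing*, 2011, *59* (11), 5390–5403.

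Wolpert, D., M. Harré, E. Olbrich, N. Bertschinger, and J. Jost, "Hysteresis effects of changing the parameters of noncooperative games," *Physical Review E*, 2012, *85*, 036102.

Yu, X., H. Wang, and E.-H. Yang, "Design and analysis of optimal noisy channel quantization with random index assignment," *IEEE Transactions on Information Theory*, 2010, *56* (11).

## Appendix A: Proofs

Two consequences of (1) are used throughout. First, adding a state to a pool moves the pool's action toward that state, and removing a state moves the action away from it. Both movements are strict unless the state equals the action. Second, $a_{i-1}\le c_i-1$ in every partition, so (Out) implies

$$a_{i-1}\le c_i-1<a_i.\tag{2}$$

### A.1 Proof of Lemma 1

Take a strict equilibrium. If all $K$ messages are used, all pools are singletons. Otherwise some unused message is silent. State $0$ then induces action $0$, and by strictness no other state does. In both cases $\{0\}$ is a pool.

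By strictness, distinct used messages induce distinct actions. Each state picks the nearest action, so the pools are intervals, ordered like their actions. The strict preferences of $c_i-1$ and $c_i$ give (Out) and (In), with (Out) automatic for $i=1$.

Conversely, in a language with strict partitions, (2) shows that the actions increase. The midpoint of $a_{i-1}$ and $a_i$ lies strictly between $c_i-1$ and $c_i$. Each state is therefore strictly closest to its own pool's action, and unused messages only duplicate action $0$. ∎

### A.2 Proof of Theorem 1

We start with a lower bound on pool sizes that uses only (Out).

**Lemma 4.** *Let $0<\lambda\le1$ and let $n_0,\dots,n_N$ be positive integers. Put $d_0=0$ and $d_i=d_{i-1}+(n_{i-1}+n_i)/2$, and define $s_i$ and $h_i$ as in Section 2.2. If $h_i>2(s_{i-1}+s_i)-2$ for all $i\geq1$, then*

$$n_i+3\ge F_\lambda(d_i)\quad\text{for all }i,\qquad\text{where }F_\lambda(d)=\min\big\{2\lambda d,\ (\lambda d^2/2)^{1/3}\big\}.$$

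*Proof.* Let $i\ge1$ be the first failure. Put $F=F_\lambda(d_i)>n_i+3$ and $v=\lambda d_i/F$. Then $s_i>v\ge\frac12$ and $F^2/d_i\le v/2$.

By hypothesis $h_i>2v-2\ge-1$. So $h_i\ge0$ and $d_i-d_{i-1}\le n_i<F$. Since $F_\lambda(d)/d$ is nonincreasing,

$$h_i<F_\lambda(d_i)-F_\lambda(d_{i-1})\le\frac{F}{d_i}(d_i-d_{i-1})<\frac v2 .$$

From $2v-2<h_i<v/2$ we get $v<4/3$, and so $h_i=0$. The hypothesis now gives $s_{i-1}+s_i<1$, whence $v<1$ and $s_{i-1}<\frac12$. On the other hand,

$$2\lambda(d_i-d_{i-1})<2\lambda F=2vF^2/d_i\le v^2<1 .$$

Thus $2\lambda d_{i-1}>F-1>n_{i-1}+\lambda$, which says $s_{i-1}>\frac12$. This is a contradiction. □

*Part (a).* Lemma 4, applied at $\min\{\lambda,1\}$, gives $n_i\ge C^{-1}d_i^{2/3}$ for a constant $C$. Hence $s_i=O(d_i^{1/3})$, and $|h_i|=O(d_i^{1/3})$ by (Out) and (In). Summing the identity

$$n_i^2-n_{i-1}^2=2h_i(d_i-d_{i-1})$$

gives $n_i^2=O(d_i^{4/3})$ for $i\geq 1$. So $n_i$ has exact order $d_i^{2/3}$, and $s_i$ has exact order $d_i^{1/3}$.

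Put $\theta_i=d_i^{-1/3}$. The ratios $n_{i-1}/n_i$, $d_{i-1}/d_i$ and $s_{i-1}/s_i$ are all $1+O(\theta_i)$. By (Out) and (In), $h_i=(4\lambda d_i/n_i)(1+O(\theta_i))$. Therefore

$$n_i^3-n_{i-1}^3=12\lambda d_in_i\big(1+O(\theta_i)\big)=6\lambda(d_i^2-d_{i-1}^2)\big(1+O(\theta_i)\big).$$

We have $\sum_{k\le i}(d_k^2-d_{k-1}^2)\theta_k\le\int_0^{d_i^2}y^{-1/6}\,\mathrm dy$. Summing thus gives $n_i^3=6\lambda d_i^2+O(d_i^{5/3})$, which is the stated estimate for $n_i$. It follows that

$$d_i^{1/3}-d_{i-1}^{1/3}=(2\lambda/9)^{1/3}+O(\theta_i).$$

Because $d_i\ge i$, this first yields $\theta_i=O(1/i)$, and then $d_i^{1/3}=(2\lambda/9)^{1/3}i+O(\ln(i+1))$. Since $d_N^{1/3}=L^{1/3}+O(1)$, each side has $(9L/2\lambda)^{1/3}+O(\ln L)$ pools. Adding the two sides gives the message count.

The entropy of a mixture of two distributions is within $\ln2$ of the weighted average of their entropies. Applying this to the message, both unconditionally and given the state, we obtain

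$$I\ln K=(1-\varepsilon)H(g(z))+O(1).$$

The entropy $H(g(z))$ lies between $\ln(K/\max_in_i)$ and the logarithm of the number of pools. Both are $\frac13\ln K+O(1)$.

*Part (b).* Call the set of states inducing a given action a *class*. In equilibrium, classes are intervals, ordered like their actions. As in A.1, state $0$ induces action $0$. Its class has sum zero by (1), and so is symmetric about $0$.

Number this class $0$ and the classes to its right $1,\dots,N$, with sizes $n_i$, midpoints $d_i$ and lowest states $c_i$. A class that uses $k\ge1$ messages induces the action $n_id_i/(n_i+k\lambda)$. The weak preference of $c_i-1$ for its own action therefore implies the strict inequality (Out) at $\lambda'=\frac12\min\{\lambda,1\}$.

Lemma 4 now gives $d_i-d_{i-1}\ge n_i/2\ge C^{-1}d_i^{2/3}$. So $d_i^{1/3}-d_{i-1}^{1/3}$ is bounded away from zero, and $N=O(K^{1/3})$. The left side is treated in the same way.

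Now let the pools be connected. Only one pool can induce action $0$, since such a pool contains state $0$. We claim that at most two pools induce any $a\neq0$. Otherwise three consecutive pools do. Let their half-integer endpoints be $t_0<t_1<t_2<t_3$. Equation (1) reads

$$(t_k-a)^2-(t_{k-1}-a)^2=2\lambda a,\qquad k=1,2,3.$$

If two of these pools have sizes $n,n'$ and sums $\Sigma,\Sigma'$, then $\Sigma-\Sigma'=(n-n')a$. Disjoint intervals of equal size have different sums, so $n\ne n'$ and $a$ is rational. The numbers $(t_k-a)^2$ are then four rational squares in nonconstant arithmetic progression. No such progression exists, by a theorem of Fermat and Euler (see Dickson, 1920). ∎

### A.3 Proof of Lemma 2

Let $p_j=T_j-T_{j-1}$. The $j$th outermost pool can topple exactly when

$$p_j\ge\max\{p_{j+1},1\}+3 .$$

The toppling lowers $T_j$ by one and leaves every other $T_k$ unchanged. Every sequence of topplings is therefore finite.

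Let $\rho\preceq\pi$ be settled, and suppose the $j$th outermost pool of $\pi$ topples. If $T_j(\rho)=T_j(\pi)$, then $p_j(\rho)\ge p_j(\pi)$ and $p_{j+1}(\rho)\le p_{j+1}(\pi)$, so $\rho$ could topple too. Hence $T_j(\rho)<T_j(\pi)$, and the toppling preserves $\rho\preceq\pi$. The end point of any maximal sequence is thus the greatest settled partition below $\pi$.

The integers $e_i=\lfloor(r+R-i)/R\rfloor$ are nonincreasing, lie in $\{0,1,2\}$, differ from one another by at most one, and sum to $r$. So $\sigma$ is a settled partition.

Let $\rho$ be any settled partition. Its sizes satisfy $n_i\le2i+1$, so $L<(N+1)^2$ and $N\ge R$. For $j\le R$ put

$$f_j=p_j(\rho)-\big(2(R-j)+1\big),$$

and define $f_j^*$ in the same way from $\sigma$. The integers $f_j$ are nondecreasing because $\rho$ is settled, and their sum is at most $r$. The $f^*_j$ are the $e_i$ in reverse order.

Suppose $j\le R$ is the first index with $T_j(\rho)>T_j(\sigma)$. Then $f_j\ge f_j^*+1\ge\max_kf_k^*$. So $f_k\ge f_k^*$ for all $k\ge j$, and $\sum_{k\le R} f_k>r$. This contradiction proves $\rho\preceq\sigma$. ∎

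### A.4 Proof of Lemma 3

*Part (a).* Availability means $h_i\ge2+2(s_{i-1}+s_i)>2$, so the move is a toppling. Since $a_{i-1}\le c_i-1$, it also gives $a_i\ge c_i+1$. State $c_i$ thus leaves a message whose action is above it and joins one whose action is below it. Both actions rise strictly.

At the new boundary, the two actions sum to more than $2c_i$, which is (Out). At the other old boundaries the sums have not fallen. If a new pool $\{1\}$ has formed, its positive action gives (Out) at its inner boundary.

*Part (b).* Suppose that so far only original states $c_i$ have moved, once each. Pool $i\ge1$ has then at most lost $c_i$ and gained $c_i+n_i$.

- If it has done both, its action is $a_i+n_i/(n_i+\lambda)<a_i+1$.
- If it has only lost $c_i$, its action is smaller than in the first case.
- If it has only gained $c_i+n_i$, its action is $a_i+(c_i+n_i-a_i)/(n_i+1+\lambda)$, which is below $a_i+1$ by (2).

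Also $a_0'\le1/(1+\lambda)<1$. Together with (a), this gives $a_i\le a_i'<a_i+1$ for all $i$.

A pool that has lost $c_i$ now starts at $c_i+1$, and $a'_{i-1}+a_i'<2(c_i+1)$. No move is available there. A new singleton pool cannot topple either. So the next move is again by an original state $c_i$ that has not yet moved, which completes the induction.

If $c_i$ has not moved, then $a'_{i-1}\le c_i-1<a_i$. If it has, the action of pool $i$ was at least $c_i+1$ just before the move. Hence $a_i>c_i>a'_{i-1}$. ∎

### A.5 Proof of Theorem 2

We argue for positive states, the negative side being symmetric.

As long as all switches are topplings, no pool disappears, and each new pool takes a message that has never been used. Since $Q_0$ is exact, the following then hold:

> **(E)** Every silent message has $Q_t(z,m)=-z^2$ for all $z$. Every message of a negative pool has $Q_t(1,m)\le-1$. State $0$ never switches.

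**Step 1: Constants.** Call $\lambda>0$ *critical* if $a_{i-1}+a_i=2c_i$ for some partition and some $i$. The sum is strictly decreasing in $\lambda$, so there are finitely many critical values. Let $\ell_1>\dots>\ell_P$ be those below $\ell_0=\lambda_0$, and put $\ell_{P+1}=0$. A language that is strict at $\ell_k$ is strict on $(\ell_{k+1},\ell_k]$. At $\ell_{k+1}$ it satisfies (Out) and the weak form of (In).

Choose $\delta>0$ so that, for each $1\le k\le P$, any two distinct numbers of the form $u^g_{\ell_k}(z,m)$ differ by more than $2\delta$. Then choose $\omega>0$ so that the *windows* $W_k=[\ell_k-\omega,\ell_k+\omega]$ are disjoint subsets of $(0,\lambda_0)$, and so that $|u^g_\lambda-u^g_{\ell_k}|\le\delta/2$ entrywise on $W_k$ for all $g$.

Next choose $\underline\lambda>0$, with $2\underline\lambda$ below $\lambda_0$ and below all windows, so that:

> **(F)** For each language $g$ that is strict at $\ell_P$ and each $z\ne0$, there is a number $v_z$ with the following property. For all $\lambda\in(0,2\underline\lambda]$, message $g(z)$ pays $z$ more than $v_z$, silent messages pay at most $v_z$, and all other messages pay less than $v_z$.

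This is possible. If $z$ strictly prefers its own message at $\lambda=0$, use continuity. Otherwise $z=c_j$ and $h_j=2$. The tie at $\lambda=0$ is then only with the message of pool $j-1$, or with the silent messages if $j=1$. Take $v_z$ to be the tied payoff. We have $d_{j-1}<z<d_j$. A small positive $\lambda$ moves $a_j$ toward $z$ and, if $j\ge2$, moves $a_{j-1}$ away from $z$. This gives (F).

Finally, choose $0<\gamma\le\delta/2$ so that $2\gamma$ is smaller than each of the quantities below. Each is continuous and positive on the stated compact interval, and there are finitely many of them.

1. For each language strict at $\ell_k$: the advantage to any $z\neq0$ of its own message over any other, for $\lambda\in[\ell_{k+1}+\omega,\ell_k]$. When $k=P$, use $[\underline\lambda,\ell_P]$.
2. For each language satisfying (Out) at $\ell_k$, $1\le k\le P$, and each move available at $\ell_k$: the mover's gain from the inner message, for $\lambda\in[\ell_k-\omega,\ell_k-\omega/2]$.
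3. The slack in the strict inequalities of (F), for $\lambda\in[\underline\lambda,2\underline\lambda]$.

**Step 2: The good event.** Cut $[\underline\lambda,\lambda_0]$ into finitely many intervals. Make them so short that no payoff $u^g_\lambda(z,m)$ varies by more than $\gamma/2$ over two adjacent intervals, and that each $[\ell_k-\omega,\ell_k-\omega/2]$ contains at least $K+1$ of them. A *block* is the set of periods in which $\lambda_t$ lies in one of these intervals.

Choose $q$ with $4L^2(1-\alpha)^q\le\gamma/2$. Let $G$ be the event that, in every block, every pair $(z,m)$ is drawn through exploration at least $q$ times. The number of blocks does not depend on $\beta$, and their lengths tend to infinity as $\beta\to0$. Within the blocks, $\varepsilon_t$ is bounded away from zero. Hence $\Pr(G)\to1$. The rest of the argument is deterministic on $G$.

Call period $t$ *calm* if the policy has been the same from the start of the previous block through period $t$. In the first block, count from period $0$. Payoffs and Q-values lie in $[-4L^2,0]$. In a calm period, both $Q_t$ and $Q_{t+1}$ are therefore within $\gamma$ of $u^{g_t}_{\lambda_t}$ entrywise.

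Period $0$ is calm. Suppose a period is calm, its language is strict at $\ell_k$, and $\lambda_t$ lies in the interval of item 1. Then no switch occurs, and the next period is calm too. Calm thus persists between windows.

**Step 3: Every switch in a window is an available move.** Suppose the first period of $W_k$ is calm and its language is strict at $\ell_{k-1}$. Then Lemma 3(b) applies at $\ell_k$. In this step, actions and payoffs are evaluated at $\ell_k$. We keep the notation $c_i,a_i,a_i'$ of that lemma and write $m_i$ for the message with index $i$.

On entry to the window, the table is within $\gamma+\delta/2\le\delta$ of these payoffs. Every reward received in the window is also within $\delta$ of the corresponding payoff. Each entry $Q_t(z,m)$ thus lies within $\delta$ of the convex hull of the payoffs that $m$ has offered $z$ so far in the window.

Say that $m$ *dominates* $m'$ for $z$ if all such payoffs of $m$ exceed all such payoffs of $m'$. By the choice of $\delta$, domination implies $Q_t(z,m)>Q_t(z,m')$.

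Assume inductively that all earlier switches in the window were moves available at $\ell_k$. By Lemma 3(b), the actions of $m_i$ have stayed in $[a_i,a_i']$, and these ranges are disjoint and increasing in $i$. Let $z$ belong to the original pool $j\ge1$.

*No outward switch.* Let $a$ be any action taken so far by $m_j$, and $\tilde a$ any action taken so far by $m_i$ with $i>j$. Then $a<\tilde a$ and, by (Out), $a+\tilde a\ge a_j+a_{j+1}>2z$. So $m_j$ dominates $m_i$.

*States $z>c_j$ do not switch.* Every message with a lower action than $m_j$ has had actions at most $a'_{j-1}<a_j$. Moreover, $a'_{j-1}+a_j'<2c_j+2\le2z$. So $m_j$ dominates these messages too.

*The first switch of $z=c_j$, for $j\ge2$.* The actions of $m_{j-1}$ are below $z$, so $m_{j-1}$ dominates every lower message. The state can therefore switch only to $m_{j-1}$. If it does, $m_j$ does not dominate $m_{j-1}$. Hence $a'_{j-1}+a'_j\ge2c_j$, and the move is available.

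*The first switch of $z=1$.* Messages above $m_1$ are dominated by it. By (E), the highest value among the messages below $m_1$ is $-1$, and every silent message attains it. If the state switches, $m_1$ does not dominate the message of state $0$. So $a_1'\ge2$, and the move is available. Pool $1$ then has at least four states, so an unused message exists. The tie-breaking rule selects one.

*No second switch.* Suppose $z=c_j$ has switched to $m_{j-1}$. Let $x>y$ be its Q-values for $m_{j-1}$ and $m_j$ at that moment. By Lemma 3, throughout the window the action of $m_{j-1}$ is below $z$ and that of $m_j$ is above $z$. Both are nondecreasing, and both rise strictly at the switch.

By the choice of $\delta$, every later reward from $m_{j-1}$ in the window exceeds $x$, and every later reward from $m_j$ is below $y$. So

$$Q_t(z,m_{j-1})\ge x>y\ge Q_t(z,m_j).$$

Higher messages remain dominated by $m_j$. If $j\ge2$, lower messages remain dominated by $m_{j-1}$. If $j=1$, their values are at most $-1=x$ by (E). The state therefore keeps its message. This completes the induction.

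**Step 4: The avalanche finishes.** By Step 3 and Lemma 3(b), at most $K-1$ switches occur in the window. Among $K+1$ consecutive blocks in $[\ell_k-\omega,\ell_k-\omega/2]$, one of the first $K$ has no switch. The first period of the following block is calm.

In that period, item 2 of Step 1 shows that no move is available at $\ell_k$, since otherwise the mover's current message would not maximize its Q-values. By Lemma 3(a), (Out) still holds, so the language is strict at $\ell_k$. By Step 3 there are no further switches in the window, so the process leaves it in a calm period. Steps 2–4 can now be repeated for the next window.

**Step 5: The limit.** After the last window, the process reaches a calm period with $\lambda_t\in[\underline\lambda,2\underline\lambda]$ and a language $g$ that is strict at $\ell_P$. By item 3, (E) and (F),

$$Q_t(z,g(z))>v_z\ge Q_t(z,m)\qquad\text{for all }z\ne0\text{ and }m\ne g(z).$$

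By (F), every later update preserves these inequalities, however rarely the sender explores. So the policy never changes again.

The language $g$ is strict on $(0,\ell_P]$. Letting $\lambda\to0$ in (In) shows that its partitions are settled. They were reached by topplings, so by Lemma 2 they are $S(\pi^+)$ and $S(\pi^-)$. ∎

*Proof of Remark 1.* Couple the uniform rule with the rule that chooses uniformly among unused maximizers when there are any. On $G$, a switch has several maximizers only when state $\pm1$ starts a new pool. This happens at most $2R$ times.

Each time, at least $K-2R-1$ maximizers are unused. At most two are used: the message of state $0$, and a message adopted on the other side in the same window. Every other message of the other side either was in use at time $0$ or has been sampled in the switch-free block of Step 4, so its value is below $-1$. The probability that $G$ occurs and the two rules ever differ is thus at most $4R/(K-2R-1)=O(K^{-1/2})$. ∎

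### A.6 Proof of Theorem 3

Start from any partition satisfying (Out) at $\lambda_0$ and make available moves until none is left. By Lemma 3(a), these moves are topplings and the result is strict. Starting from the one-pool partition $(L)\succeq\sigma$ gives a strict $\pi$ with $S(\pi)=\sigma$.

For the two remaining parts, note that $\varepsilon^*_K\sim\ln L/(4\sqrt L)$.

*Part (a).* Put $\mu=(1+\eta/2)\ln L/(4\sqrt L)$. For large $K$ we have $\mu\le\min\{\lambda_0,1\}$. A partition $\pi$ that is strict at $\lambda_0$ therefore satisfies (Out) at $\mu$.

Write $F=F_\mu$, and let $n(z)$ be the size of the pool containing $z$. The function $F$ is increasing and $2\mu$-Lipschitz, and $z$ is within $n(z)/2$ of its pool's midpoint. Lemma 4 thus gives

$$F(z)\le(1+\mu)n(z)+3\le5n(z).\tag{3}$$

It follows that $1/n(z)\le(1+\mu)/F(z)+15/F(z)^2$.

The number of pools is $N=\sum_{z=1}^L1/n(z)$. Bound each term with $z\le1/\mu$ by one. Since $F(z)=2\mu z$ exactly when $z\le1/(16\mu^2)$,

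$$\sum_{1/\mu<z\le L}\frac1{F(z)}\le\frac{\ln(1/\mu)}{2\mu}+3\Big(\frac{2L}\mu\Big)^{1/3},\qquad\sum_{z>1/\mu}\frac1{F(z)^2}=O\Big(\frac1\mu\Big).$$

Both $1/\mu$ and $(L/\mu)^{1/3}$ are $o(\sqrt L)$, and $\ln(1/\mu)\le\frac12\ln L$ for large $L$. Hence

$$N\le\frac{\sqrt L}{1+\eta/2}+o(\sqrt L).$$

So $R-N\ge\kappa\sqrt L$ for large $L$, where $\kappa>0$ depends only on $\eta$.

Call a pool *small* if it has fewer than $3\sqrt L$ states. By (3), its states satisfy $F(z)\le15\sqrt L$. They therefore lie below a bound $B=O(L/\sqrt{\ln L})$.

We now check that $T_j(\sigma)\le T_j(\pi)$. This is trivial for $j\ge N$, so let $j<N$. If none of the $j$ outermost pools of $\pi$ is small, the inequality holds because every pool of $\sigma$ has at most $2R+1\le3\sqrt L$ states. Otherwise $T_j(\pi)\ge L-B$. The $R-j$ innermost pools of $\sigma$ hold at least $(R-j)^2$ states, so for large $L$

$$T_j(\sigma)\le L-(R-j)^2\le L-\kappa^2L\le L-B.$$

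Thus $\sigma\preceq\pi$, and Lemma 2 gives $S(\pi)=\sigma$.

*Part (b).* Put $\mu=(1-\eta/2)\ln L/(4\sqrt L)$, so that $\lambda_0\le\mu$ for large $K$. Let $M=\lfloor\sqrt L/\ln L\rfloor$. Going outward from state $1$, lay down $\lfloor1/(2\mu k)\rfloor$ pools of size $k$, for $k=1,\dots,M$ in turn.

A pool of size $k$ then lies in $[1,k/(2\mu)]$, so it has $s_i<\frac12$ at $\mu$. Since all $h_i\ge0$, (Out) holds at $\mu$. These pools cover at most $M/(2\mu)=o(L)$ states. Add all remaining states to the last pool. This raises its action and so preserves (Out).

The resulting partition satisfies (Out) at $\lambda_0$. For large $L$, its number of pools is at least

$$\frac{\ln M}{2\mu}-M=\frac{1+o(1)}{1-\eta/2}\sqrt L>R .$$

Make available moves at $\lambda_0$ to obtain a strict partition $\pi$. Topplings never reduce the number of pools, so $S(\pi)$ has more than $R$ pools and differs from $\sigma$. ∎

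### A.7 Proof of Corollary 1

At $\lambda=0$, the weak forms of (Out) and (In) say $|h_i|\le2$. So the square-root language is an equilibrium, with action $0$ after unused messages. Every equilibrium in the stated class has two settled partitions.

Let $\rho$ be settled, and sort its sizes in increasing order. The result is still settled. Otherwise the sorted list, preceded by $n_0=1$, would have a gap of at least three. The original sequence starts at $n_0=1$ and would have to cross that gap upward in one step.

By Lemma 2, the $j$ largest pools of $\rho$ therefore hold no more states than the $j$ largest pools of $\sigma$, for every $j$. That is, the sizes of $\sigma$, padded with zeros, majorize those of $\rho$. By Karamata's inequality, $\sigma$ maximizes $\sum_i\phi(n_i)$ over settled partitions for every convex $\phi$ with $\phi(0)=0$.

Summing over the pools of both sides, we have

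$$\text{loss}=\frac{\sum(n_i^3-n_i)}{12K(K-1)^2},\qquad I=1-\frac{\sum n_i\ln n_i}{K\ln K}.$$

This proves both extremal claims.

For $\sigma$ we have $n_i=2i+O(1)$, so each side contributes $(2+o(1))L^2$ to the first sum. The loss is thus $(1+o(1))/(12K)$. The language has $2R+1=\sqrt{2K}+O(1)$ pools, each of size at most $2R+1$. Its entropy is therefore $\frac12\ln K+O(1)$. ∎
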